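# A square-root law for rare news in opinion dynamics with collective memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** A society whose relations are shaped by past agreement can remember the news it has received. In the model of Boschi, Cammarota and Kühn, a disruptive item is remembered if it occupies a large enough fraction of the memory time $\tau_\gamma$. We ask how much less exposure can suffice. For a large society with fixed positive noise and a fixed coupling above the threshold for memory, the answer is of order $\sqrt{\tau_\gamma}$. We prove that a random item with much less exposure cannot be recalled, whatever independent news accompanies it. We then attain this order with a strong, exactly balanced pair of unrelated news items, broadcast together or in rapid alternation. Without other news, an exposure of order $\tau_\gamma$ is necessary. The recalled overlap is computed exactly in the limit of long memory. At strong coupling it can approach $1/2$ if the two other items are independent of each other, and $1$ if they are nearly opposite. At small overlaps and for suitable parameters, the construction attains the constant of the lower bound to one part in a million.

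*Keywords:* Opinion dynamics, Collective memory, Hebbian learning, Rare news

## 1. Introduction

Some stories fill the news for months and are forgotten, while others appear briefly and divide the public for years. What happens to a story depends on how often and how loudly it is told, and also on what else is being discussed. Models of opinion dynamics [1] allow us to ask how large this last effect can be.

Boschi, Cammarota and Kühn [2] introduced a society in which the coupling between two agents is a running average of their agreement over a time $\tau_\gamma$. The couplings store news much as a Hopfield network [3] stores patterns. In [4] the same authors presented several items in random order. Assuming that the society aligns with every presentation, they derived an equation by which an item is recalled only if its frequency exceeds a constant. Such an item needs an exposure of order $\tau_\gamma$. Their simulations showed that intensity can partly make up for rarity and that the outcome depends on the accompanying items, but gave no quantitative law for either effect.

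Here we determine how far these two effects can go. Large intensities count only through their logarithm. Unrelated news, on the other hand, can lower the required exposure from order $\tau_\gamma$ to order $\sqrt{\tau_\gamma}$, and at fixed coupling and positive noise it can lower it no further.

Our construction rests on a known idea: a weak bias can select the branch taken at a symmetry-breaking instability. This was studied by Nicolis and Prigogine [5] and, in competition with noise, by Kondepudi and Nelson [6]. The importance of ties in opinion formation was stressed by Galam [7]. In neuroscience, a weak stimulus can be consolidated by a separate strong one [8], and networks with ongoing plasticity can reinforce stored traces [9, 10]. To our knowledge, these works give neither a lower bound on exposure that holds for all accompanying inputs nor an example attaining such a bound.

Sec. 2 describes the model and the recall test. Sec. 3 gives the lower bound, and Sec. 4 treats an item presented alone. Sec. 5 contains the construction and compares it with the bound and with the protocol of [4]. The proofs are in the appendices.

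## 2. The model

Each of $N$ agents has a preference $u_i$ and expresses the opinion $v_i=g(u_i)$, where $g=\operatorname{erf}$. As in [2, 4],

$$du_i=\Big[-u_i+\xi_iI(t)+b_i(t)+\sum_{j\ne i}J_{ij}v_j\Big]dt+\sigma\,dB_i,\tag{1}$$

$$J_{ij}(t)=\frac{J_0\gamma}{N}\int_0^te^{-\gamma(t-s)}v_i(s)v_j(s)\,ds.\tag{2}$$

Here $J_0,\sigma>0$, the memory time is $\tau_\gamma=1/\gamma$, and the $B_i$ are independent Brownian motions. The initial preferences are independent $\mathcal N(0,\sigma^2/2)$ variables.

We have split the external signal in two. The item of interest is a uniformly random $\xi\in\{-1,1\}^N$, broadcast with intensity $I(t)\ge0$. The *background* $b_i(t)$ collects all other news. We assume that $(I,b)$ is locally bounded, and that $(I,b)$, $\xi$, the noise and the initial state are independent. The signals $I$ and $b$ may depend on each other, so presentation of one item at a time is included.

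We use the filters

$$Kf(t)=\int_0^te^{-(t-s)}f(s)\,ds,\qquad \mathcal Ef(t)=\gamma\int_0^te^{-\gamma(t-s)}f(s)\,ds.$$

Let $\eta$ be the stationary solution of $d\eta=-\eta\,dt+\sigma\,dB$. The mean opinion in a field $y$ and the susceptibility are

$$G(y)=\mathbb E\,g(y+\eta)=\operatorname{erf}\frac{y}{\sqrt{1+\sigma^2}},\qquad \chi=G'(0).$$

**Exposure.** The item directly displaces the preference of agent $i$ by $\xi_ik(t)$, where $k=KI$. We measure the time during which this displacement is appreciable by

$$a=\int_0^\infty\omega(t)\,dt,\qquad \omega=\min\{1,5k\}.\tag{3}$$

The factor 5 is a convenient normalization. We always have $a\le5\int I\,dt$. For $n$ presentations of length $\Delta_0$ and intensity at most $I_1$, subadditivity of $\min\{1,\cdot\}$ gives

$$a\le n\big(\Delta_0+1+\ln_+(5I_1)\big).\tag{4}$$

**Recall.** Following [4], we freeze the couplings at a time $T$, give a cue, and remove all signals. Precisely, we restart the clock, take fresh independent copies $\eta_i$ of $\eta$, and let

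$$u_i(t)=e^{-t}c_i+K\Big[\sum_{j\neq i}J_{ij}(T)v_j\Big](t)+\eta_i(t),\qquad m(t)=\frac1N\sum_i\xi_iv_i(t).\tag{5}$$

The cue satisfies $|c_i|\le U$ for a constant $U>0$. The standard cue is $c=U\xi$. The item is recalled if the overlap $m(t)$ stays away from zero after the cue has faded. The simulations of [4] use the criterion $m>0.4$.

When the society aligns with every presentation, an item of frequency $\pi_1$ obeys $m=G(J_0\pi_1m)$ [4]. Recall then requires

$$\pi_1>\frac1{J_0\chi}.\tag{6}$$

We call $J_0\chi=1$ the threshold for memory, since below it (6) fails even for $\pi_1=1$.

## 3. A rare item among arbitrary other news

The presentations of the item contribute a field of at most order $J_0\gamma a$ through the couplings, and this field lasts for a time $1/\gamma$. Averaged over that time, an agent's noise has size $\sigma\sqrt\gamma$. The ratio of the two is

$$x=\frac{J_0\,a\sqrt\gamma}{\sigma}.\tag{7}$$

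The dynamics may amplify the trace of the item enormously, but the outcome is still limited by $x$.

**Theorem 1.** *Let the exposure be at most $a$, and let the background be arbitrary, subject to the assumptions of Sec. 2. For all $T,t\ge0$ and every cue bounded by $U$, which may depend on $\xi$ and on the whole history,*

$$\mathbb E|m(t)|\le\min\Big\{\operatorname{erf}\frac x2,\ \frac{x}{4\sqrt\pi}+2x^{3/2}+x\sqrt{\gamma a}\Big\}+3J_0\gamma a+2Ue^{-t}+\epsilon_N.\tag{8}$$

*Here $\epsilon_N$ depends only on $N,J_0,\sigma,\gamma,a$ and tends to zero as $N\to\infty$.*

Let $N\to\infty$, then $t\to\infty$, then $\gamma\to0$. An expected overlap $m_0\in(0,1)$ requires

$$a\ge\big(2\operatorname{erf}^{-1}(m_0)-o(1)\big)\frac{\sigma}{J_0}\sqrt{\tau_\gamma}.\tag{9}$$

The bound is uniform in $T$, so waiting does not help. By (4), an item of bounded intensity and presentation length must appear at least of order $\sqrt{\tau_\gamma}$ times. A single presentation of bounded length needs an intensity exponentially large in $\sqrt{\tau_\gamma}$.

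## 4. An item presented alone

Without a background, the order (9) is out of reach.

**Proposition 2.** *Let $b=0$ and let $I$ be deterministic. There is $c_0=c_0(J_0,\sigma)>0$ such that, if $\gamma\le c_0$ and $a\le c_0\tau_\gamma$, then for every fixed $T$ and every cue bounded by $U$,*

$$\lim_{t\to\infty}\limsup_{N\to\infty}\mathbb E|m(t)|=0.$$

The couplings are quadratic in the opinions, so a society in which nobody holds a firm opinion has no linear mechanism for reinforcing a weak trace. The background of the next section supplies one.

## 5. A rare item during a balanced controversy

### 5.1 Decided and undecided agents

Take two further items $\zeta,\zeta'\in\{-1,1\}^N$. The pairs $(\zeta_i,\zeta_i')$ are i.i.d., with uniform marginals and $\mathbb P(\zeta_i=\zeta'_i)=\theta\in(0,1)$. For $\theta=1/2$ the items are independent, as in [4]. For small $\theta$ they resemble a claim and its rebuttal. We broadcast them with equal strength:

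$$b_i(t)=b_0(t)\,\frac{\zeta_i+\zeta_i'}2.\tag{10}$$

A fraction $\theta$ of the agents are *decided*: both items push them the same way. The others are *undecided* and receive no net background.

An undecided agent who leans one way for a while builds couplings to the decided agents, and these couplings push it further the same way. Its leaning grows at the rate $\lambda\gamma$, where

$$\lambda=\theta J_0\chi-1.$$

The rare item only has to choose the direction of this growth.

For $\lambda>0$, define $w$ and $\mu_*$ as the positive solutions of

$$w=G\big(J_0w[\theta+(1-\theta)w^2]\big),\qquad \mu_*=J_0\big[\theta G(\mu_*)+(1-\theta)wG(w\mu_*)\big].\tag{11}$$

Appendix C shows that they exist and are unique. The noise enters through

$$\Sigma^2=\int_{-\infty}^\infty\mathbb E\,g(\eta(0))g(\eta(t))\,dt=\frac4\pi\int_0^\infty\arcsin\frac{\sigma^2e^{-t}}{1+\sigma^2}\,dt.$$

**Theorem 3.** *Fix $J_0,\sigma,\theta$ with $\lambda>0$, and fix $I_1,U>0$. For each $\gamma$, take the background (10) with a deterministic $b_0(t)\ge\ln(1/\gamma)$. Take a deterministic intensity $0\le I(t)\le I_1$ that vanishes for $t>\tau_\gamma$. Suppose that, as $\gamma\to0$, $a\sqrt\gamma$ stays bounded and*

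$$\sqrt\gamma\int_0^\infty e^{-\lambda\gamma t}G(k(t))\,dt\to\kappa>0.$$

*Freeze the couplings at $T=\big(\frac1{2\lambda}\ln\frac1\gamma+R\big)\tau_\gamma$ and use the standard cue. Then*

$$\lim_{t\to\infty}\limsup_{R\to\infty}\limsup_{\gamma\to0}\limsup_{N\to\infty}\mathbb E|m(t)-m_*|=0,$$

*where*

$$m_*=(1-\theta)\,G(w\mu_*)\operatorname{erf}\frac{\kappa\sqrt\lambda}{\Sigma}.\tag{12}$$

### 5.2 Comparison with the lower bound

Consider a single presentation of intensity $I_1\ge1$ on the interval $[0,D\sqrt{\tau_\gamma}]$. Then $a\sqrt\gamma\to D$ and $\kappa=DG(I_1)$.

*The order.* Whenever $J_0\chi>1$, we can choose $\theta<1$ with $\lambda>0$, and then $m_*>0$. The order $\sqrt{\tau_\gamma}$ in (9) is therefore optimal at every coupling above the threshold for memory.

*The overlap.* At fixed $\theta$, the overlap $m_*$ tends to $1-\theta$ as $J_0\to\infty$. It can thus be made as close to 1 as we wish. For three independent items the limit is $1/2$, and the recalled state is the majority of $\xi,\zeta,\zeta'$. With $\theta=1/2$ and the values $J_0=8$, $\sigma^2=0.01$, $I_1=10$ used in [4], Eq. (12) gives $m_*\approx\frac12\operatorname{erf}(16.6D)$. In the limit of Theorem 3, a presentation of length $0.06\sqrt{\tau_\gamma}$ meets the criterion $m>0.4$. Condition (6) asks for more than $0.11\,\tau_\gamma$ in each memory time.

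*The constant.* Take $\theta=1/2$ and $J_0=4/\chi$, so that $\lambda=1$. Let $I_1\to\infty$ and $\sigma\to0$ at fixed $x=J_0D/\sigma$. Then $\Sigma/(\chi\sigma)\to1$ and $J_0\to2\sqrt\pi>3.54$, so

$$m_*\to\tfrac12\,G(w\mu_*)\operatorname{erf}(x/4).$$

Since $\operatorname{erf}(3.5)>1-10^{-6}$, substitution in (11) gives $w>1-10^{-6}$ and $\mu_*>3.51$. Hence $G(w\mu_*)>1-10^{-6}$, and the slope at $x=0$ exceeds $(1-10^{-6})/(4\sqrt\pi)$. As a constant valid for all parameters, the coefficient $1/(4\sqrt\pi)$ in (8) cannot be lowered by one part in a million.

### 5.3 Presentation in random order

In Sec. 3.1 of [4], each time slot of length $\Delta_0$ carries one of three items, with probabilities $\pi_1,\frac{1-\pi_1}2,\frac{1-\pi_1}2$ and intensities $I_1,I_0,I_0$. This protocol already has the balance required in (10).

Let the first item have frequency $\pi_1$ during the first memory time and be withdrawn afterwards. For any fixed $\Delta_0$ its mean exposure is at most $5\pi_1I_1\tau_\gamma$. Theorem 1, applied conditionally on the schedule, excludes recall when $\pi_1I_1\ll\sqrt\gamma$.

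Conversely, let $\Delta_0\to0$ at fixed $\gamma$ and $T$. By the law of large numbers, the filtered signals converge in probability, uniformly on $[0,T]$, to those with $I=\pi_1I_1$ and $b_0=(1-\pi_1)I_0$. By Gronwall's inequality, the trajectories are Lipschitz functions of the filtered signals in the supremum norm, uniformly in $N$. So Theorem 3 applies in this limit if $I_0\ge2\ln(1/\gamma)$ and $\pi_1=D\sqrt\gamma$, with

$$\kappa=\chi DI_1\frac{1-e^{-\lambda}}{\lambda}.$$

For rapid random presentation, a frequency of order $\sqrt\gamma$ therefore suffices at any fixed intensity $I_1>0$.

## 6. Conclusions

Unrelated news can make a society remember an item that it would have forgotten if presented alone. At fixed positive noise and fixed coupling above the threshold for memory, the largest possible saving in exposure is a factor of order $\sqrt{\tau_\gamma}$. A balanced controversy achieves it: the decided agents provide a steady reference, against which the undecided agents amplify their own small leanings.

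The lower bound holds for every independent background, while the construction is special. It uses a strong and exactly balanced background, an item that arrives before noise has decided the undecided agents, and the limit $N\to\infty$ taken before $\gamma\to0$. We have not determined the best exponent for random presentation at a fixed slot length. We also do not know whether an overlap close to 1 can be reached at exposure of order $\sqrt{\tau_\gamma}$ when all items are mutually independent.

## Appendix A. Proof of Theorem 1

We condition on $(I,b)$. In this appendix $o(1)$ denotes a quantity with the properties of $\epsilon_N$. We use Girsanov's theorem, the stochastic Fubini theorem, and the representation of a continuous martingale as a time-changed Brownian motion [11].

### A.1 Information about one entry of the item

Let $\tilde u_i=u_i-\xi_ik$ on $[0,T]$. Write $v_i=\bar v_i+\xi_id_i$, where

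$$\bar v_i=\tfrac12[g(\tilde u_i+k)+g(\tilde u_i-k)],\qquad d_i=\tfrac12[g(\tilde u_i+k)-g(\tilde u_i-k)].$$

Both are functions of $\tilde u$ alone, and

$$0\le d_i\le\min\{1,2k/\sqrt\pi\}\le\omega,\qquad|\bar v_i|+d_i\le1.\tag{A.1}$$

Put $\beta_i=\mathbb E[\xi_i\mid\tilde u,\xi_1,\dots,\xi_{i-1}]$ and $\beta=N^{-1}\sum_i|\beta_i|\le1$. Given $\tilde u$, the variables $\xi_i-\beta_i$ are martingale differences. Let $f,f^1,\dots,f^n\in[-1,1]^N$ be functions of $\tilde u$ and of independent randomness. Orthogonality and the Azuma–Hoeffding inequality give

$$\Big\|\frac{\xi\cdot f}N\Big\|_2\le\sqrt{\mathbb E\beta}+\frac1{\sqrt N},\qquad \mathbb E\max_{l\le n}\Big|\frac{\xi\cdot f^l}N\Big|\le\mathbb E\beta+\sqrt{\frac{2\ln(2n)}N}.\tag{A.2}$$

Let $P_\xi$ be the law of $\tilde u$ given $\xi$, and let $\xi^{(i)}$ be $\xi$ with entry $i$ reversed. Conditioning on all the other entries and using Jensen's inequality,

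$$\mathbb E|\beta_i|\le\mathbb E\,d_{\rm TV}(P_\xi,P_{\xi^{(i)}}).$$

Under $P_\xi$ we have $d\tilde u_j=(-\tilde u_j+b_j+h_j^\xi)dt+\sigma dB_j$, with the bounded drift

$$h^\xi_j(t)=J_0\gamma\int_0^te^{-\gamma(t-s)}v_j(s)q_j(t,s)\,ds,\qquad q_j(t,s)=\frac1N\sum_{l\ne j}v_l(t)v_l(s).$$

Girsanov's theorem gives

$$\frac{dP_{\xi^{(i)}}}{dP_\xi}=e^{2M_i-2\langle M_i\rangle},\qquad M_i=\frac1{2\sigma}\sum_j\int_0^T(h_j^{\xi^{(i)}}-h_j^\xi)\,dB_j.$$

Both drifts are evaluated on the same path $\tilde u$, which is why instabilities of the dynamics play no role. For $j=i$,

$$\tfrac12(h_i^{\xi^{(i)}}-h_i^\xi)(t)=-\xi_iJ_0\gamma\int_0^te^{-\gamma(t-s)}d_i(s)q_i(t,s)\,ds,\tag{A.3}$$

which is at most $J_0\mathcal E\omega$ in modulus. For $j\ne i$ the corresponding bound is $J_0(\omega+\mathcal E\omega)/N$. Young's inequality gives $\int(\mathcal E\omega)^2\le\gamma a^2/2$ and $\int(\mathcal E\omega)^2\le\int\omega^2\le a$. Therefore

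$$\langle M_i\rangle\le V:=\frac{x^2}2+\frac{4J_0^2a}{\sigma^2N},$$

where the second term accounts for all $j\ne i$.

Write $M_i$ as a Brownian motion $\mathsf B$ stopped by time $V$. Optional stopping and convexity yield

$$d_{\rm TV}=\mathbb E\big(1-e^{2M_i-2\langle M_i\rangle}\big)_+\le\mathbb E\big(1-e^{2\mathsf B_V-2V}\big)_+=\operatorname{erf}\sqrt{V/2}.$$

Hence

$$\mathbb E\beta\le\operatorname{erf}(x/2)+o(1)\le x/\sqrt\pi+o(1).\tag{A.4}$$

### A.2 The constant at small exposure

Since $1-e^z\le-z$ and $M_i$ is centred, we also have $d_{\rm TV}\le\mathbb E|M_i|+2V$. We now average over $\xi$ and use the filtration generated by $\xi$, the initial state and the Brownian motions. By (A.3) and stochastic Fubini,

$$\mathbb E|M_i|\le\frac{J_0\gamma}\sigma\int_0^T\mathbb E\Big[d_i(s)\Big|\int_s^Te^{-\gamma(t-s)}q_i(t,s)\,dB_i(t)\Big|\Big]ds+o(1).$$

Split $q_i$ into three adapted terms:

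$$q_i(t,s)=\frac1N\sum_{l\ne i}\bar v_l(s)v_l(t)+\frac1N\sum_{l\ne i}\xi_ld_l(s)\bar v_l(t)+\frac1N\sum_{l\ne i}d_l(s)d_l(t).$$

Let $\bar d=N^{-1}\sum_ld_l$. By (A.1), the first term is at most $1-\bar d(s)$ in modulus. Its stochastic integral thus has quadratic variation at most $(1-\bar d(s))^2/(2\gamma)$, a bound known at time $s$. By time change, its conditional mean modulus is at most $(1-\bar d(s))/\sqrt{\pi\gamma}$. Moreover

$$\bar d(1-\bar d)\le\min\{1/4,\,2k/\sqrt\pi\}\le\omega/4.$$

After averaging over $i$, the first term therefore contributes at most $x/(4\sqrt\pi)$.

By (A.2) and the Itô isometry, the second term contributes at most $x\sqrt{\mathbb E\beta/2}+o(1)$. By (A.4) this is at most $x^{3/2}+o(1)$. The third term is bounded by $\omega(t)$ and contributes at most $(J_0\gamma/\sigma)a\sqrt a=x\sqrt{\gamma a}$.

Adding $2V=x^2+o(1)$, we obtain for $x\le1$

$$\mathbb E\beta\le\frac x{4\sqrt\pi}+2x^{3/2}+x\sqrt{\gamma a}+o(1).\tag{A.5}$$

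For $x>1$ this inequality is trivial.

### A.3 The recall test

Let $\bar J_{ij}=(J_0/N)\mathcal E(\bar v_i\bar v_j)(T)$, diagonal included. This matrix is a function of $\tilde u$, is positive semidefinite, and has trace at most $J_0$. With $J_{ii}=0$, the absolute row sums of $J(T)-\bar J$ are at most $2J_0\gamma a+J_0/N$.

In (5) we have $Kv(t)\in[-1,1]^N$, and $g$ is $(2/\sqrt\pi)$-Lipschitz. So, for every cue,

$$|m(t)|\le\sup_{z\in[-1,1]^N}\Big|\frac1N\sum_i\xi_i\,g\big((\bar Jz)_i+\eta_i(t)\big)\Big|+3J_0\gamma a+2Ue^{-t}+o(1).$$

At most $J_0/\epsilon$ eigenvalues of $\bar J$ exceed $\epsilon$. In the norm $|\cdot|/\sqrt N$, the vectors $\bar Jz$ are therefore covered by at most $(1+2J_0/\epsilon)^{J_0/\epsilon}$ balls of radius $2\epsilon$, with centres determined by $\tilde u$. Take $\epsilon=N^{-1/3}$. By (A.2), the supremum has expectation at most $\mathbb E\beta+o(1)$. Together with (A.4) and (A.5), this proves (8). ∎

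## Appendix B. The large society

This appendix covers the setting of Theorem 3 and, with $\theta=0$, that of Proposition 2. We put $L=\ln(1/\gamma)$ and take $\gamma$ small. Constants $C$ depend only on the fixed parameters, which in Appendix C include the bound on $a\sqrt\gamma$.

### B.1 The single-agent process

The social field in (1) is an empirical average of a bounded Lipschitz functional of two paths. The standard coupling argument [12, Ch. I] therefore applies at fixed $\gamma$ and $T$. As $N\to\infty$, each trajectory is approximated in mean, uniformly on $[0,T]$, by an independent copy of the process

$$u=\xi k+Kb+y+\eta,\qquad v=g(u),\qquad y=Kh,$$

$$h(t)=J_0\gamma\int_0^te^{-\gamma(t-s)}q(t,s)v(s)\,ds,\qquad q(t,s)=\mathbb E\,v(t)v(s).$$

The function $q$ is the limit of the Picard iteration started from $q=0$.

Multiply the variables of a decided agent by $\zeta$, and those of an undecided agent by $\xi$. This leaves $v(t)v(s)$ unchanged, and the signals become $b_0\pm I$ and $I$ respectively. Write $q=\theta q_{\rm dec}+(1-\theta)r$, where $r$ is the correlation function of an undecided agent.

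We have $|y|\le J_0$ and $b_0-I\ge L-I_1$. A decided agent thus satisfies $\mathbb E(1-v(t))\le\gamma$ for $t\ge1$. Consequently, for all $t$,

$$\gamma\int_0^te^{-\gamma(t-s)}|1-q_{\rm dec}(t,s)|\,ds\le C\gamma.$$

Also $|K\mathcal Ev-\mathcal Ev|\le2\gamma$.

From now on $v=g(k+y+\eta)$ refers to an undecided agent. The last two estimates give, pathwise,

$$y=X+Wv+O(\gamma),\qquad X=\theta J_0\mathcal Ev,\tag{B.1}$$

where

$$Wf=(1-\theta)J_0\,K\Big[t\mapsto\gamma\int_0^te^{-\gamma(t-s)}r(t,s)f(s)\,ds\Big].$$

The kernel of $W$ is deterministic and is bounded in modulus by that of $2J_0\mathcal E$.

### B.2 Averaging the fast noise

Define

$$\hat v=G(k+y),\qquad\nu=v-\hat v,\qquad\nu_1=\nu-g(\eta),\qquad Y(t)=\|y(t)\|_2+\omega(t).$$

Then $Y\le1+J_0$ and $\|\hat v\|_2+\|\nu_1\|_2\le CY$.

**Lemma 4.** *For every deterministic $f$ with $|f|\le1$ and every $t$,*

$$\|\mathcal E(f\nu)(t)\|_2\le C\sqrt{\gamma L},\qquad\|\mathcal E\nu_1(t)\|_2\le C\sqrt{\gamma L\,\mathcal EY(t)}+C\gamma L.\tag{B.2}$$

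*Moreover,*

$$\gamma\int_0^te^{-\gamma(t-s)}\big|r(t,s)-\mathbb E\,\hat v(t)\hat v(s)\big|\,ds\le CY(t)\sqrt{\gamma L}+C\gamma L,\tag{B.3}$$

$$|y-X|\le\varepsilon:=CK\big[Y\,(\mathcal EY+\sqrt{\gamma L})\big]+C\gamma L.\tag{B.4}$$

*Proof.* Let $\mathcal F_t$ be the filtration of $\eta$, extended to negative times. The field $y(t)$ is an integral of past opinions against a deterministic kernel bounded by $J_0\gamma$. It is therefore within $J_0\gamma L$ of an $\mathcal F_{t-L}$-measurable variable. Also $\eta(t)=\gamma\,\eta(t-L)+\sqrt{1-\gamma^2}\,\eta'$, where $\eta'$ has the stationary law and is independent of $\mathcal F_{t-L}$. For $n=\nu$ and for $n=\nu_1$, it follows that

$$\|\mathbb E[n(t)\mid\mathcal F_{t-L}]\|_2\le C\gamma L.\tag{B.5}$$

The variables $n^\circ(t)=n(t)-\mathbb E[n(t)\mid\mathcal F_{t-L}]$ are orthogonal at time differences above $L$. Hence $\|\mathcal E(fn^\circ)\|_2^2\le2\gamma L\,\mathcal E(\|n\|_2^2)$, which gives (B.2).

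Next,

$$r(t,s)-\mathbb E\,\hat v(t)\hat v(s)=\mathbb E\,\nu(t)v(s)+\mathbb E\,\hat v(t)\nu(s).$$

The first term is bounded, and is $O(\gamma L)$ for $s<t-L$ by (B.5). For the second, let $f(s)$ be its sign and apply the Cauchy–Schwarz inequality and (B.2). This proves (B.3). Finally, (B.4) follows from (B.1), (B.3) and $|\mathbb E\,\hat v(t)\hat v(s)|\le CY(t)Y(s)$. ∎

### B.3 Proof of Proposition 2

Here $X=0$. Put $A(t)=\sup_{s\le t}\mathcal EY(s)+\sqrt{\gamma L}$. Since $K$ and $\mathcal E$ commute, (B.4) gives

$$A\le\gamma a+\sqrt{\gamma L}+CA^2.$$

If $c_0$ is small, continuity forces $A\le2(\gamma a+\sqrt{\gamma L})$ at all times.

Let $v'$ be an independent copy of $v$. Conditioning on $v'$ and using (B.2), we get $\|\mathcal E(vv')(T)\|_2\le CA(T)$. As $N\to\infty$, the sum $\sum_{ij}J_{ij}(T)^2$ tends in probability to $J_0^2\|\mathcal E(vv')(T)\|_2^2$. For small $c_0$, the Hilbert–Schmidt norm of $J(T)$ is thus at most $1/2$ with probability tending to one.

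On this event the test (5) satisfies

$$\frac d{dt}|u-\eta|\le-(1-\pi^{-1/2})\,|u-\eta|+|J(T)g(\eta)|.$$

The $g(\eta_i)$ are independent and centred, so the last term has mean at most $1/2$. Hence $\limsup_N\mathbb E|m(t)|\le2Ue^{-(1-\pi^{-1/2})t}$. ∎

## Appendix C. Proof of Theorem 3

Throughout this appendix, $\mathcal E\omega\le\gamma a\le C\sqrt\gamma$.

### C.1 Positivity of the correlations

Suppose that a Picard iterate satisfies $q\ge0$. Then $v(t)$ is an increasing continuous functional of the path $\eta$ and of the signal, and it is odd under their joint reversal. The signals $I$ and $b_0\pm I$ are nonnegative, so $\mathbb Ev(t)\ge0$ for each of them.

Pitt's theorem [13] states that increasing functions of a Gaussian vector with nonnegative covariances are nonnegatively correlated. Applying it to discretizations of $\eta$ gives $\mathbb E\,v(t)v(s)\ge0$ for each signal. By induction and passage to the limit, $r\ge0$.

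The operator $\mathcal W=\theta J_0\mathcal E+W$ therefore satisfies, at the level of kernels,

$$\theta J_0\,\mathcal E\le\mathcal W\le3J_0\,\mathcal E.\tag{C.1}$$

### C.2 Linear growth

Let $\rho(t)=\sqrt\gamma\,e^{\lambda\gamma t}$, and define $t_\delta$ by $\rho(t_\delta)=\delta$. In particular $t_1=L/(2\lambda\gamma)$ and $T=t_1+R/\gamma$. Put

$$Z=\theta J_0\sqrt\gamma\int_0^\infty e^{-\lambda\gamma t}\big[g(\eta(t))+G(k(t))\big]dt,\qquad S=\operatorname{sign}Z.$$

The function $\psi(z)=\int_0^\infty\mathbb E[g(\eta(t))\mid\eta(0)=z]\,dt$ has bounded derivative. Itô's formula gives $g(\eta)dt=\sigma\psi'(\eta)dB-d\psi(\eta)$, and the second term contributes $O(\sqrt\gamma)$ to $Z$ in $L^2$. By the ergodic theorem and the martingale central limit theorem,

$$\frac Z{\theta J_0}\Rightarrow\mathcal N\Big(\kappa,\frac{\Sigma^2}{2\lambda}\Big),\qquad\text{so}\qquad\mathbb ES\to\operatorname{erf}\frac{\kappa\sqrt\lambda}\Sigma.\tag{C.2}$$

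**Lemma 5.** *There are $\delta_0,C>0$ such that, for each $\delta\in(0,\delta_0]$ and as $\gamma\to0$,*

$$\mathbb E\,\mathcal E|y-\rho Z|(t_\delta)\le C\delta^2+o(1).$$

*Proof.* Let $\mathcal Af(t)=\gamma\int_0^te^{\lambda\gamma(t-s)}f(s)\,ds$. On $[0,t_1]$,

$$\mathcal A=\mathcal E+(1+\lambda)\mathcal A\mathcal E,\qquad\mathcal A\sqrt\gamma\le\rho/\lambda,\qquad\mathcal A\rho\le CL\rho,\qquad\mathcal A\rho^2\le\rho^2/\lambda.\tag{C.3}$$

We first show that $\mathcal EY\le C\rho$ up to time $t_{\delta_0}$. Suppose that $\mathcal EY\le A\rho$ on an interval $[0,t]\subset[0,t_1]$, with a constant $A\ge1$. On this interval, Lemma 4 and $\rho\ge\sqrt\gamma$ give

$$\mathcal E\varepsilon\le C(A^2\rho^2+\gamma L),\qquad\varepsilon\le C(A\rho+\sqrt{\gamma L}),\qquad\|\mathcal E\nu_1\|_2\le CA\gamma^{1/4}L^{1/2}\rho.\tag{C.4}$$

We have $v=\hat v+g(\eta)+\nu_1$, with $|\hat v|\le\chi|y|+\omega$ and $\|\mathcal Eg(\eta)\|_2\le C\sqrt\gamma$. Hence

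$$\|X\|_2\le(1+\lambda)\mathcal EY+C\sqrt\gamma+CA\gamma^{1/4}L^{1/2}\rho.\tag{C.5}$$

Thus $Y\le(1+\lambda)\mathcal EY+f$, where $f=\omega+\varepsilon+C\sqrt\gamma+CA\gamma^{1/4}L^{1/2}\rho$. Since $(\mathcal EY)'=\gamma(Y-\mathcal EY)$, we get $\mathcal EY\le\mathcal Af$. By (C.3) and (C.4),

$$\mathcal EY\le C_1\rho\,\big(1+A\gamma^{1/4}L^{3/2}+A^2\rho\big),$$

with $C_1\ge1$ independent of $A$. Choose $A=4C_1$ and $\delta_0=A^{-2}$. For small $\gamma$ and $\rho\le\delta_0$, the right side is at most $3C_1\rho$. By continuity, $\mathcal EY\le A\rho$ on all of $[0,t_{\delta_0}]$. There (C.4) and (C.5) also give $\|y\|_2\le C(\rho+\sqrt{\gamma L})$.

Now $X'=\lambda\gamma X+\gamma\theta J_0(v-\chi X)$, so

$$X=\theta J_0\,\mathcal A\big[g(\eta)+G(k)+\nu_1+\mathcal R\big],\qquad\mathcal R=G(k+y)-G(k)-\chi X.$$

The first two terms give $\rho Z+O(\sqrt\gamma)$ in $L^1$. By (C.3) and (C.4), $\|\mathcal A\nu_1\|_2\le C\gamma^{1/4}L^{3/2}$.

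For the remainder, $|\mathcal R|\le C(y^2+\omega|y|+\varepsilon)$. This gives $\mathcal E\,\mathbb E|\mathcal R|\le C(\rho^2+\gamma L)$, and then $\mathcal A\,\mathbb E|\mathcal R|\le C(\rho^2+\sqrt\gamma L)$ by (C.3).

Therefore $\mathbb E|X-\rho Z|\le C\rho^2+o(1)$, uniformly on $[0,t_{\delta_0}]$. Apply $\mathcal E$ and use $\mathcal E|y-X|\le\mathcal E\varepsilon$. ∎

### C.3 Saturation

Let $z=Sy$. We have $v=G(y)+O(\omega)+\nu$, and $G$ is odd. So (B.1), (B.2) and (C.1) give

$$z=\mathcal W\,G(z)+\mathrm{err},\qquad\sup_t\|\mathrm{err}(t)\|_2\le C\sqrt{\gamma L}.\tag{C.6}$$

This estimate is obtained for $y$ and then multiplied by $S$, so the dependence of $S$ on future noise is harmless.

For uniformly bounded functions $f=f_\gamma(t)$, write $f\rightsquigarrow0$ if

$$\lim_{R\to\infty}\limsup_{\gamma\to0}\ \sup_{R\le\gamma(t-t_1)\le R+1}|f(t)|=0.$$

This property is preserved by $K$ and $\mathcal E$. Since the item is withdrawn at time $\tau_\gamma$, we have $\omega\rightsquigarrow0$.

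*Step 1: the sign persists.* Fix a small $\delta\le\delta_0$. For $t\ge t_\delta$, (C.1) gives

$$\int_0^{t_\delta}\mathcal W(t,s)G(z(s))\,ds\ge e^{-\gamma(t-t_\delta)}Q,$$

where

$$Q=\theta J_0\,\mathcal E[G(\rho|Z|)](t_\delta)-3J_0\chi\,\mathcal E|y-\rho Z|(t_\delta).$$

The first term of $Q$ is at least $C^{-1}\delta\min\{1,|Z|\}$. By (C.2), Lemma 5 and Markov's inequality, the event $\Omega=\{Q\ge\delta^{3/2}\}$ has probability at least $1-C\sqrt\delta-o(1)$.

Let $\varphi$ solve $\varphi'=\gamma(-\varphi+\theta J_0G(\varphi))$ with $\varphi(t_\delta)=\delta^{3/2}$. On $\Omega$, (C.1) and (C.6) imply

$$(\varphi-z)_+(t)\le3J_0\chi\gamma\int_{t_\delta}^t(\varphi-z)_+\,ds+|\mathrm{err}(t)|.$$

By Gronwall's inequality, $\mathbb E[(\varphi-z)_+;\Omega]\to0$ uniformly for bounded $\gamma(t-t_\delta)$. As $\gamma(t-t_\delta)\to\infty$, the function $\varphi$ tends to the positive root $\ell_0$ of $\ell=\theta J_0G(\ell)$. Letting $\gamma\to0$, then $R\to\infty$, then $\delta\to0$, we find $\mathbb E(\ell_0-z)_+\rightsquigarrow0$. Since $z\le J_0$,

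$$\mathbb E\operatorname{dist}(z,[\ell_0,J_0])\rightsquigarrow0.$$

*Step 2: the magnitude converges.* Suppose that $\mathbb E\operatorname{dist}(z,[\ell,\ell'])\rightsquigarrow0$, with $0<\ell\le\ell'$. We have

$$\mathbb E\,\hat v(t)\hat v(s)=\mathbb E\,G(z(t))G(z(s))+O(\omega(t)+\omega(s)).$$

By (B.3), the total mass $\mathcal W1$ lies between $J_0[\theta+(1-\theta)G(\ell)^2]$ and $J_0[\theta+(1-\theta)G(\ell')^2]$, up to an error $\rightsquigarrow0$. Positivity of $\mathcal W$ and (C.6) now give

$$\mathbb E\operatorname{dist}(z,[F(\ell),F(\ell')])\rightsquigarrow0,\qquad F(\ell)=J_0G(\ell)\big[\theta+(1-\theta)G(\ell)^2\big].$$

With $\mathsf w=G(\ell)$, the inequality $F(\ell)>\ell$ reads

$$G^{-1}(\mathsf w)/\mathsf w<J_0[\theta+(1-\theta)\mathsf w^2].$$

The left side is convex in $\mathsf w^2$, because $\operatorname{erf}^{-1}$ has nonnegative Taylor coefficients. It starts at $1/\chi<\theta J_0$ and diverges at $\mathsf w=1$. The right side is affine in $\mathsf w^2$. The two sides thus cross exactly once, at the value $w$ of (11).

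The increasing map $F$ therefore has a unique positive fixed point $G^{-1}(w)$, which attracts every positive orbit. Iterating from $[\ell_0,J_0]$, we conclude that

$$\mathbb E|\hat v-Sw|\rightsquigarrow0.\tag{C.7}$$

### C.4 The recall test

Return to the original signs. Put $p_i=\zeta_i$ for decided agents and $p_i=wS_i\xi_i$ for undecided agents. For two independent copies of the single-agent process,

$$vv'-pp'=(v-p)v'+p(v'-p').$$

Use (C.7), the saturation of the decided agents, and (B.2) conditionally on the other copy. These give $\mathbb E|\mathcal E(vv')-pp'|\rightsquigarrow0$. Hence

$$\lim_{R\to\infty}\limsup_{\gamma\to0}\limsup_{N\to\infty}\ \mathbb E\,\frac1N\sum_{i,j}\Big|J_{ij}(T)-\frac{J_0}Np_ip_j\Big|=0.$$

At any fixed test time, Gronwall's inequality in the norm $N^{-1}\sum_i|u_i|$ allows us to replace $J(T)$ by this rank-one matrix. Then $u_i=Ue^{-t}\xi_i+p_i\mu+\eta_i$. By the law of large numbers, the limiting amplitude solves

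$$\mu'=-\mu+J_0\,\mathbb E\big[p\,G(p\mu+Ue^{-t}\xi)\big],\qquad\mu(0)=0,\tag{C.8}$$

where $\mathbb ES$ takes its limiting value in (C.2).

At $\mu=0$ the right side equals $J_0(1-\theta)w\,G(Ue^{-t})\,\mathbb ES>0$. So $\mu(t)>0$ for all $t>0$.

The Gaussian form of $G'$ gives $\frac12[G'(s+\epsilon)+G'(s-\epsilon)]\ge e^{-\epsilon^2}G'(s)$. Integrating in $s$ and using $\mathbb ES>0$, we obtain for $\mu,\epsilon\ge0$

$$J_0\,\mathbb E[p\,G(p\mu+\epsilon\xi)]\ge e^{-\epsilon^2}\Psi(\mu),\qquad\Psi(\mu)=J_0\big[\theta G(\mu)+(1-\theta)wG(w\mu)\big].$$

The function $\Psi$ is bounded and strictly concave on $[0,\infty)$, with $\Psi'(0)\ge1+\lambda>1$. It therefore has a unique positive fixed point $\mu_*$, and the last inequality keeps $\mu(t)$ away from zero at large $t$. The right side of (C.8) tends uniformly to $\Psi(\mu)-\mu$, so $\mu(t)\to\mu_*$.

The overlap consequently tends to

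$$\mathbb E[\xi\,G(p\mu_*)]=(1-\theta)\,G(w\mu_*)\,\mathbb ES=m_*.\qquad∎$$
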